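\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Phat}{\widehat{P}}

\title{On the Hardness of Recognizing Tractable Information Structures\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{information structure} of a decision-making problem is a directed acyclic graph recording which earlier variables each variable may depend on. Altabaa and Yang (2024) bound the sample complexity of reinforcement learning through $d$-separating sets in this graph, and propose graph analysis as a method for finding tractable problems. One might hope that a finer graph quantity tells the tractable structures from the intractable ones. We show that no efficiently computable quantity does so, even very roughly, unless $\mathsf{P}=\mathsf{NP}$.

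Fix any $\beta<1$. Given a structure on $T$ binary variables, of which $k\ge 2^{(\log T)^\beta}$ are actions, it is NP-hard to distinguish two cases. In the first, $\mathrm{poly}(T,1/\varepsilon)$ episodes suffice for all kernels and rewards. In the second, the minimax sample complexity is $\Omega(2^k)$, as if nothing were known about the system. This holds with no latent variables, and a variant holds under the weakly revealing condition. Unless $\mathsf{NP}=\mathsf{coNP}$, the same obstruction applies to every bound certified by a short witness, such as a separator, an ordering, or a tree decomposition. The main technical step is a sample-efficient learner for a family of structures whose rank and number of parameters are both exponential in $k$.
\end{abstract}

\section{Introduction}

An \emph{information structure} lists, for each event in a sequential system, the earlier events that can directly influence it. It says nothing about the form of that influence. It is therefore a natural description of what is known before learning begins: the wiring of a system is often available when its transition probabilities are not.

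\citet{AY24} make this wiring part of the specification of a reinforcement learning problem, through their models of partially-observable sequential teams and games (POSTs and POSGs). They seek guarantees in which a function $f(\calI)$ bounds the sample complexity of every problem with structure $\calI$. Under a weakly revealing condition, they obtain such a guarantee. Its main ingredient is $\max_h|\mathbb{I}_h^\dagger|$, the number of joint values of a smallest set of past variables that $d$-separates the observed past from the observed future.

This particular quantity can be far from tight. A fully observed factored MDP has exponentially many states and is nevertheless learnable from polynomially many samples \citep{KK99}. Examples of this kind suggest replacing the separator by a better graph quantity, in the hope of eventually reaching one that is small exactly when learning is easy.

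In this work we show that this goal is out of reach. Our contributions are the following:
\textbf{1)} we turn any constraint system into an information structure, which forces exhaustive search over joint actions if the system is satisfiable;
\textbf{2)} we prove that the same structure is learnable from polynomially many episodes, for all kernels and rewards, if the system is far from satisfiable; and
\textbf{3)} we deduce that every efficiently computable or efficiently certifiable bound $f(\calI)$ is exponential in the number of actions on some tractable structures, under standard complexity assumptions.

\subsection{Overview of contributions and technical challenges}

\subsubsection*{Encoding a constraint system in a graph alone}

The sample complexity of a structure is a worst case over kernels and rewards. A reduction can therefore write nothing into either of them, and controls only the edges. Our structure contains many pairs of mechanisms. When the two members of a pair read the same long random string, they can hide their outputs with a common one-time pad. A chain of such pads ties all $k$ actions into one combination lock. However, the strings must pass through one-bit relays, for which many independent sources compete. Choosing which sources to forward amounts to choosing an assignment, and a satisfying assignment completes the chain.

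\subsubsection*{Learning when the system is far from satisfiable}

The converse is the harder direction, because it must cover every choice of kernels. Relays may mix their sources, and the reward may combine all variables in any way. We first show that the mechanisms split into components, each affected by at most one action, so that any two mechanisms in different components share little information. This is only a pairwise statement. Two whole components may read the same variables, so no small separator lies between them. The mechanisms also have too many parameters to be estimated. We prove that each mechanism, or pair of mechanisms, can be rounded to one with a short description, with little effect on the expected reward \emph{whatever the other mechanisms are}. The components can then be fitted one after another.

\subsubsection*{Limits of information-structural bounds}

A low-error PCP theorem converts these two results into our main statement, Theorem~\ref{thm:main}. The learners in that theorem have unlimited computation. What is hard is to read from the graph how much \emph{data} they need.

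\subsection{Related Work}

\textbf{Learning with a known graph.} Besides \citet{AY24}, upper bounds in terms of a dependency graph are known for factored MDPs \citep{KK99} and causal bandits \citep{LLR16}. \citet{ABDK18} learn causal models with bounded in-degree and bounded confounded components, and prove a lower bound on a particular graph. \citet{CWXMB23} prove lower bounds for revealing POMDPs. Such lower bounds measure how tight a given parameter is in the worst case. Our result concerns all efficiently computable parameters at once.

\textbf{Limits on characterizing learnability.} Learnability can be independent of the axioms of set theory, both in statistical learning \citep{BHMSY19} and for bandits \citep{HY23}. \citet{BPDS25} rule out a combinatorial dimension for bandit learning, and \citet{FFGR23} rule out a broad class of complexity measures for multi-agent decision making. Approximating the VC dimension of a class described by a circuit is computationally hard \citep{MU02}. These results design the hypothesis class freely. Here the class always consists of \emph{all} models on a given graph. To our knowledge, no hardness result for telling polynomial from superpolynomial sample complexity was known in this setting.

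\textbf{Tools from complexity theory.} The closest work in technique is that of \citet{Hir22}, who combines low-error PCPs, secret sharing, and the designs of \citet{NW94} to prove that learning short programs is NP-hard. We borrow this combination. The input there is a distribution of labeled examples, so no analysis of arbitrary kernels arises. The passage from PCPs to lists of labels follows \citet{DS04}. Our pads are a form of the Benaloh--Rudich secret-sharing scheme for graph connectivity \citep[see][]{Bei11}. Our rounding lemma combines the restriction argument of \citet{NW94} with the boosting proof of the regularity lemma of \citet{TTV09}. For the covering-number view of that lemma, see \citet{HPR22}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\oplus$ for addition modulo two. Logarithms have base two. Total variation is $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. When a distribution is written as an argument of a function, that argument is averaged over, independently of the others. Constants in $O(\cdot)$ are absolute.

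\section{Sequential Teams and Constraint Systems}

\subsection{The Sample Complexity of an Information Structure}

We use the POST model of \citet{AY24}, restricted to binary variables that are all observed by the learner. This restriction only strengthens a hardness result.

An information structure $\calI$ consists of variables $X_1,\dots,X_T$, each marked as an action or a system variable, and a set of parents $\calI_t\subseteq[t-1]$ for each $t$. A \emph{model} assigns to each system variable a kernel, which gives its law conditional on its parents. A \emph{policy} does the same for the actions. The value of a policy is the expectation of a reward function $R:\bits^T\to[0,1]$.

A learner knows $\calI$ and $R$ but not the model. In each episode it chooses a policy and observes $X_1,\dots,X_T$.

\begin{definition}[Sample complexity of a structure]
$N(\calI,\varepsilon)$ is the least $n$ for which some learner, for every reward function and every model, uses $n$ episodes and returns an $\varepsilon$-optimal policy with probability at least $2/3$.
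\end{definition}

In our structures the actions have no parents. A policy is then a distribution over joint actions, and we write $V(a)$ for the value of the joint action $a$. Our lower bounds allow arbitrary such distributions, and our upper bounds return a single joint action. With $k$ actions, trying every joint action gives $N(\calI,1/4)=O(k2^k)$.

\subsection{Constraint Systems}

A \emph{constraint system} $\Psi$ of arity $s$ has a set $\calV$ of variables, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a nonempty sequence of constraints. Each constraint names between $1$ and $s$ distinct variables and gives a nonempty list of allowed tuples of values. The \emph{size} of $\Psi$ is $|\calV|+|\Sigma|$ plus the total length of all listed tuples. We write $\mathrm{val}(\Psi)$ for the largest fraction of constraints satisfied by one assignment.

\begin{definition}[List satisfiability]
Sets $L_v\subseteq\Sigma$, $v\in\calV$, \emph{satisfy} $\Psi$ if every constraint has an allowed tuple whose value at each of its variables $v$ lies in $L_v$. The system is \emph{$D$-list satisfiable} if it is satisfied by sets of size at most $D$.
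\end{definition}

Choosing a uniformly random element of each nonempty $L_v$ shows that
\begin{equation}\label{eq:list}
\Psi\text{ is $D$-list satisfiable}\quad\Longrightarrow\quad \mathrm{val}(\Psi)\ge D^{-s}.
\end{equation}
Apart from textbook facts, the only external result we use is the following PCP theorem.

\begin{fact}[\citealp{DFKRS11}]\label{fact:pcp}
For every $\beta\in(0,1)$ there is a constant $s$ such that, given a constraint system $\Psi$ of arity $s$ and size $n$, it is NP-hard to distinguish $\mathrm{val}(\Psi)=1$ from $\mathrm{val}(\Psi)\le 2^{-(\log n)^\beta}$.
\end{fact}

The original statement gives a verifier with constantly many queries, answers of $(\log n)^\beta$ bits, and error exponentially small in that number of bits. Listing the accepted answers increases the size polynomially. This increase, and constants in the exponent, are absorbed by starting from a larger $\beta$.

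\section{Constructing an Information Structure from a Constraint System}\label{sec:construction}

Fix a constraint system $\Psi$ and an integer $k\ge3$. We first express $\Psi$ as a connectivity problem, and then attach variables to the resulting network.

\textbf{The network.} Suppose $\Psi$ has $M$ constraints, and take vertices $w_0,\dots,w_M$. For each allowed tuple of the $c$-th constraint, join $w_{c-1}$ to $w_c$ by a new path with one edge per variable of the constraint. The edge for variable $v$ is labeled $(v,\sigma)$, where $\sigma$ is the value that the tuple gives to $v$. Now put $k-1$ copies of this multigraph in series, identifying $w_M$ of each copy with $w_0$ of the next. Call the result $\Gamma$, and its edge set $E$. The endpoints of the copies are the \emph{terminals} $t_1,\dots,t_k$. Two properties follow directly.
\begin{itemize}
\item[(N1)] If an assignment $\sigma^*$ satisfies $\Psi$, then some simple path from $t_1$ to $t_k$ visits all terminals and uses only labels of the form $(v,\sigma^*(v))$.
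\item[(N2)] If sets $(L_v)$ do not satisfy $\Psi$, then no two terminals are connected by edges with labels $(v,\sigma)$, $\sigma\in L_v$.
\end{itemize}

\textbf{Nearly disjoint position sets.} Let $d=\lceil\log|E|\rceil$, and let $p$ be the least prime with $p\ge 2k+d$. Give each edge $e$ a different polynomial over $\F_p$ of degree less than $d$ with coefficients in $\bits$. Let $Q_e\subseteq\F_p^2$ be the graph of this polynomial. Two of these polynomials agree in at most $d-1$ points, so
\begin{equation}\label{eq:design}
|Q_e|=p,\qquad |Q_e\cap Q_{e'}|\le\log|E|\quad\text{for }e\ne e'.
\end{equation}

\begin{definition}[The structure $\calI(\Psi,k)$]
The variables, in time order, are as follows.
\begin{enumerate}
\item \textbf{Actions.} There are $k$ actions $A_1,\dots,A_k$, with no parents.
\item \textbf{Cells.} There is one cell for each $(v,i)\in\calV\times\F_p^2$. It contains parentless \emph{sources} $S_{v,i,\sigma}$, $\sigma\in\Sigma$, followed by $|\Sigma|$ \emph{relays}. The parents of relay number $\sigma$ are $S_{v,i,\sigma}$ and, if $\sigma>1$, the previous relay. The last relay is called $B_{v,i}$.
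\item \textbf{Seeds.} Each vertex $w$ of $\Gamma$ has a string $Z_w$ of $p$ parentless bits.
\item \textbf{Edge outputs.} Let $e$ be an edge with label $(v,\sigma)$ and endpoints $w,w'$, in an arbitrary fixed order. Put
\[
S_e=(S_{v,i,\sigma})_{i\in Q_e},\qquad B_e=(B_{v,i})_{i\in Q_e}.
\]
There is an output $Y_{e,w}$ with parents $(Z_w,S_e)$, and an output $Y_{e,w'}$ with parents $(Z_{w'},B_e)$.
\item \textbf{Terminal outputs.} For each $\ell\in[k]$ there is an output $Y_\ell$ with parents $(Z_{t_\ell},A_\ell)$.
\end{enumerate}
\end{definition}

We say that $Z_w$ and $Y_{e,w}$ \emph{belong to} the vertex $w$, and that $Y_\ell$ belongs to $t_\ell$. The variables of all cells together form the \emph{core}, denoted $X$. The structure can be built in time polynomial in $k$ and the size of $\Psi$. Its number of variables $T$ is at least $2|E|$ and at least the number of vertices of $\Gamma$.

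\begin{remark}[The usual measures are always large]
Each action has its own observed child later in the episode. Hence the separator of \citet{AY24} at time $k$ contains every action, and $|\mathbb{I}_k^\dagger|=2^k$. If each $Y_\ell$ copies $A_\ell$, the rank of the dynamics is at least $2^k$. The kernel of each edge output has $2^{2p}$ parameters. All of this holds whether or not $\Psi$ is satisfiable.
\end{remark}

\section{Characterizing the Sample Complexity of the Construction}\label{sec:complexity}

\subsection{Satisfiable Systems Force Exhaustive Search}

Given a satisfying assignment, the relays can make $S_e=B_e$ along a path through all terminals. The outputs on that path can then be masked so that only their total parity is informative. That parity is constant if all $k$ actions match a secret, and is a fair coin otherwise.

\begin{theorem}[Lower bound]\label{thm:lower}
If $\Psi$ is satisfiable, then $N(\calI(\Psi,k),1/4)>2^{k-3}$.
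\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Systems Far from Satisfiable Give Tractable Structures}

Assume now that $\Psi$ is not $p^2$-list satisfiable, and consider an arbitrary model and reward. The law $P$ of the core does not depend on the actions. It is easy to estimate, since each core variable has at most two parents. Let $\Phat$ be an estimate that factors according to the same graph. Under $\Phat$ the cells are independent, and so are the sources within a cell.

\textbf{Heavy and light edges.} Let $\rho_{v,i,\sigma}$ be the correlation coefficient of $S_{v,i,\sigma}$ and $B_{v,i}$ under $\Phat$, taken to be zero if either variable is constant. Define
\[
L_v=\Big\{\sigma\in\Sigma:\ \sum_{i\in\F_p^2}\rho_{v,i,\sigma}^2>1\Big\}.
\]
An edge with label $(v,\sigma)$ is \emph{heavy} if $\sigma\in L_v$, and \emph{light} otherwise. Let $C_1,\dots,C_J$ be the connected components, including isolated vertices, that remain after the light edges are deleted from $\Gamma$.

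\begin{lemma}[Components and light edges]\label{lem:light}
Each component contains at most one terminal. Moreover, for a light edge $e$, let $\Lambda_e$ be the density of the joint law of $(S_e,B_e)$ under $\Phat$ with respect to the product of its two marginals. Then the second moment of $\Lambda_e$ under that product is at most $3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:light}.
\end{proof}

For a joint action $a$, put $a[j]=a_\ell$ if $t_\ell\in C_j$, and $a[j]=0$ if $C_j$ contains no terminal.

\textbf{Configurations.} A \emph{table} for an edge output is a function $\bits^p\to\bits$ of its core parents, which are $S_e$ or $B_e$. A \emph{configuration} $\omega$ consists of values for all seeds and terminal outputs, together with a table for every edge output. We write $\omega=(\omega_1,\dots,\omega_J)$, where $\omega_j$ collects the entries belonging to vertices of $C_j$. A joint action $a$, a core value $x$, and a configuration $\omega$ determine a full trajectory. Let $R_a(x,\omega)$ be its reward, and set
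\[
\Phi_a(\omega)=\E_{x\sim\Phat}\,R_a(x,\omega).
\]

The true model can be simulated with a random configuration. Draw the seeds and terminal outputs from their kernels. Then draw each entry of each table independently from the kernel of its output, given the seed and the index of the entry. The resulting $\omega_1,\dots,\omega_J$ and the core $X$ are mutually independent. The law of $\omega_j$ depends on $a$ only through $a[j]$, and we denote it by $\mu_{j,a[j]}$. Therefore
\begin{equation}\label{eq:value}
\big|V(a)-\Phi_a(\mu_{1,a[1]},\dots,\mu_{J,a[J]})\big|\le \mathrm{TV}(P,\Phat).
\end{equation}

\textbf{Rounding.} A \emph{unit} is either the pair of tables of a heavy edge or a single table of a light edge. There are at most $T$ units, and each lies within one component. A unit takes at least $2^p$ bits to describe. The next lemma shows that polynomially many bits capture its effect on the reward.

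\begin{lemma}[Rounding a unit]\label{lem:round}
Let $0<\gamma\le1/T$. For each unit there is a map $g\mapsto g^\circ$ from the set of its values to itself, depending only on the structure, $R$, $\Phat$, and $\gamma$, with the following properties.
\begin{enumerate}
\item The map has at most $\exp\big(O(\gamma^{-4}\log(1/\gamma))\big)$ distinct images.
\item Replacing $g$ by $g^\circ$ changes $\Phi_a(\omega)$ by at most $\gamma$, for every $a$ and every choice of the other entries of $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

Call a partial configuration $\omega_{>j}=(\omega_{j+1},\dots,\omega_J)$ \emph{simple} if each of its units is an image of the corresponding map. The learner builds a substitute $\nu_{j,b}$ for each $\mu_{j,b}$. It tests the substitute against those already built for earlier components, and against all simple configurations of later ones. We abbreviate $(\nu_{1,a[1]},\dots,\nu_{j-1,a[j-1]})$ by $\nu^a_{<j}$.

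\begin{algorithm}[Fitting one component at a time]\label{alg}
Set $\eta=\varepsilon/(14T)$ and $\gamma=\eta/T$. The batch sizes $n_0$ and $n_1$ are specified in Appendix~\ref{app:upper}.
\begin{enumerate}
\item Play $n_0$ episodes with all actions equal to $0$. Form $\Phat$ from the empirical conditional frequencies of the core, and compute $C_1,\dots,C_J$.
\item For $j=1,\dots,J$ and each value $b$ that $a[j]$ can take:
\begin{enumerate}
\item Play $n_1$ new episodes with all actions equal to $b$.
\item For each $a$ with $a[j]=b$ and each simple $\omega_{>j}$, let $\widehat\Phi_j(a,\omega_{>j})$ be the average of $R_a(X,\nu^a_{<j},\omega_j,\omega_{>j})$ over these episodes. Here $X$ and $\omega_j$ are those of the episode.
\item Choose any distribution $\nu_{j,b}$ over configurations of $C_j$ such that, for all these pairs $(a,\omega_{>j})$,
\[
\big|\Phi_a(\nu^a_{<j},\nu_{j,b},\omega_{>j})-\widehat\Phi_j(a,\omega_{>j})\big|\le2\eta.
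\]
If there is none, choose $\nu_{j,b}$ arbitrarily.
\end{enumerate}
\item Return a joint action maximizing $\Phi_a(\nu_{1,a[1]},\dots,\nu_{J,a[J]})$.
\end{enumerate}
\end{algorithm}

Step 2(b) can be carried out although the tables in $\omega_j$ are never seen. It uses only their values at the realized core $X$, and these are the observed outputs.

\begin{theorem}[Upper bound]\label{thm:upper}
If $\Psi$ is not $p^2$-list satisfiable, then for all $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:poly}
N(\calI(\Psi,k),\varepsilon)=O\big(T^{12}\varepsilon^{-6}\log(T/\varepsilon)\big).
\end{equation}
Algorithm~\ref{alg} attains this bound while playing only the joint actions $(0,\dots,0)$ and $(1,\dots,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

We have not tried to optimize the exponents. The two theorems already give an unconditional separation between very similar graphs.

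\begin{example}[One variable and unary constraints]
Let $k\ge6$, $\calV=\{v\}$, and $|\Sigma|=100k^2$. Let $\Psi_1$ repeat the constraint ``$v=1$'' exactly $|\Sigma|$ times. Let $\Psi_0$ contain the constraint ``$v=\sigma$'' once for each $\sigma\in\Sigma$. In both cases $|E|<100k^3$, so Bertrand's postulate gives $p<10k$, and $T=O(k^4)$. The two structures have the same variables and in-degrees, and differ only in which source an output reads in each cell. The first needs $2^{\Omega(T^{1/4})}$ episodes. The second needs polynomially many, because satisfying $\Psi_0$ takes a list of size $|\Sigma|>p^2$.
\end{example}

\section{Recognizing Tractable Information Structures}\label{sec:hardness}

We now state the main result.

\begin{theorem}[Hardness of recognizing tractability]\label{thm:main}
Fix $\beta\in(0,1)$. Given a fully observed information structure $\calI$ on $T$ binary variables, of which $k\ge2^{(\log T)^\beta}$ are actions, it is NP-hard to distinguish the following cases.
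\begin{itemize}
\item \textbf{Intractable (yes instances):} $N(\calI,1/4)>2^{k-3}$.
\item \textbf{Tractable (no instances):} $N(\calI,\varepsilon)$ obeys the polynomial bound \eqref{eq:poly} for all $\varepsilon\in(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Many useful graph quantities, such as treewidth, are themselves NP-hard to compute. They are nevertheless minima over short witnesses. Call an integer-valued function $f$ of information structures \emph{certifiable} if $f(\calI)=\min_c F(\calI,c)$, where $c$ ranges over strings of polynomial length and $F$ is computable in polynomial time. Values of $F$ are written in binary, and $F=\infty$ is allowed for invalid witnesses. This covers explicit bounds obtained by exhibiting separators, cuts, orderings of the variables, or tree decompositions.

\begin{corollary}[Limits of information-structural bounds]\label{cor:bounds}
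Fix $\beta\in(0,1)$, and suppose that $N(\calI,1/4)\le f(\calI)$ for every fully observed binary structure. Assume that $f$ is computable in polynomial time and $\mathsf{P}\ne\mathsf{NP}$, or that $f$ is certifiable and $\mathsf{NP}\ne\mathsf{coNP}$. Then infinitely many structures obey the polynomial bound \eqref{eq:poly} and yet have
\[
f(\calI)>2^{k-3},\qquad k\ge2^{(\log T)^\beta}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

On these structures, $f$ improves on exhaustive search by a factor of at most $O(k)$. A team is a game in which one player controls every action, so the same conclusions hold for bounds on learning equilibria of POSGs.

\section{Extension to the Weakly Revealing Setting}\label{sec:revealing}

The sample complexity guarantee of \citet{AY24} is stated for weakly revealing models, so we check that this hypothesis does not remove the obstruction.

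We recall their definition. Delete the edges into actions. Let $\calI_h^\dagger\subseteq[h]$ be a smallest set that $d$-separates the first $h$ variables from the remaining ones; it may contain observed variables. The matrix $G_h$ has a column for each joint value of $\calI_h^\dagger$, and a row for each joint value of the next $m$ variables, or of all remaining variables if there are fewer. Each entry is the conditional probability of the observations in its row when the actions in its row are executed. A model is \emph{$\alpha$-robustly $m$-step weakly revealing} if every $G_h$ has full column rank and smallest singular value at least $\alpha$.

Define $N_{\mathrm{rev}}(\calI,\varepsilon)$ in the same way as $N(\calI,\varepsilon)$, but require success only on models that satisfy this condition with $\alpha=1$ and $m$ equal to the horizon.

\begin{theorem}[Hardness for revealing models]\label{thm:rev}
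Fix $\beta\in(0,1)$. Given a fully observed structure $\calI$ on $T$ binary variables and an integer $k\ge2^{(\log T)^\beta}$, it is NP-hard to distinguish $N_{\mathrm{rev}}(\calI,1/4)>2^{k-3}$ from the case in which $N(\calI,\varepsilon)$ obeys \eqref{eq:poly}. Consequently, the conclusion of Corollary~\ref{cor:bounds} also holds, with this $k$, for upper bounds $f$ on $N_{\mathrm{rev}}(\calI,1/4)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rev}.
\end{proof}

\section{Conclusion}

Graph analysis gives sufficient conditions for sample-efficient reinforcement learning. We have shown that, under standard assumptions, no efficiently checkable sufficient condition can also be necessary. The obstruction is that one part of a graph may be able to carry any of several signals, though not all of them at once. Whether the hard behaviors allowed in different parts can occur together is then a constraint satisfaction problem.

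The result has three limitations. First, the intractable case needs $\exp(\Omega(2^{(\log T)^\beta}))$ episodes, which exceeds every quasi-polynomial but falls short of $\exp(T^{\Omega(1)})$. A version of Fact~\ref{fact:pcp} with error $n^{-\Omega(1)}$ would close this gap by the same proof. Second, some of our variables have $\Theta(k)$ parents, so the result does not address latent-variable structures whose kernels have polynomial size. Third, Theorem~\ref{thm:rev} uses a revealing window as long as the horizon, and we do not prove hardness for short windows.

\appendix

\section{Proof of Theorem~\ref{thm:lower}: The Lower Bound}\label{app:lower}

Let $\sigma^*$ satisfy $\Psi$, and let $\Pi$ be the path given by (N1). The \emph{path outputs} are the terminal outputs and both outputs of every edge of $\Pi$. We describe a fixed reward and a random model. It suffices to show that a learner using $n\le2^{k-3}$ episodes succeeds with probability less than $2/3$ on average over this model.

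\textbf{The random model.} All sources and seeds are uniform. In cell $(v,i)$, relay number $\sigma^*(v)$ copies its source, later relays copy their predecessor, and earlier relays are zero. Thus $B_{v,i}=S_{v,i,\sigma^*(v)}$. For each edge $e$ of $\Pi$, the strings $S_e$ and $B_e$ are then equal to one uniform string $W_e\in\bits^p$.

Before the first episode, draw the following objects independently:
\begin{itemize}
\item a uniform secret $\theta\in\bits^k$;
\item for each edge $e$ of $\Pi$, a uniformly random function $f_e:\bits^p\to\bits$;
\item for each vertex $w$ of $\Pi$ and each $z\in\bits^p$, one mask bit $m_o(z)$ for each path output $o$ belonging to $w$, uniformly subject to these bits having even parity.
\end{itemize}
The path outputs are
\[
Y_{e,w}=f_e(W_e)\oplus m_{e,w}(Z_w),\qquad
Y_\ell=m_\ell(Z_{t_\ell})\oplus\big(\mathbf{1}\{A_\ell\ne\theta_\ell\}\,\xi_\ell\big),
\]
where the $\xi_\ell$ are fresh fair coins in every episode. All other outputs are zero. Each rule uses only the permitted parents. The reward is $1$ if the outputs have even total parity, and $0$ otherwise.

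Each $f_e(W_e)$ occurs twice in the total parity, and the masks at each vertex cancel. Hence $V(\theta)=1$, and $V(a)=1/2$ for $a\ne\theta$. A $1/4$-optimal policy must put probability at least $1/2$ on $\theta$.

\textbf{Episodes that reveal nothing.} Call an episode \emph{bad} if its joint action is $\theta$, or if some $W_e$ or $Z_w$ on $\Pi$ repeats its own value from an earlier episode. Condition on $\theta$, on the earlier episodes, and on the actions, core, and seeds of an episode that is not bad. The entries of the functions $f_e$ and the masks used in this episode have not been used before, so they still have their prior law.

Their contribution to the vector of path outputs is therefore uniform on a subspace over $\F_2$. This subspace is spanned by the indicator vectors of two kinds of pairs: the two outputs of one edge, and any two path outputs belonging to one vertex. These pairs form a connected graph on the path outputs. Hence the subspace consists of all vectors of even parity. Since the joint action differs from $\theta$, at least one coin $\xi_\ell$ is added. The vector of path outputs is thus exactly uniform.

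\textbf{Comparison with an ideal experiment.} In the ideal experiment, $\theta$ is drawn as before, but the path outputs are fresh uniform bits in every episode. By the previous step, the real and ideal experiments give the same probability to each combination of a secret and a transcript without bad episodes. Consequently,
\[
\Pr\nolimits_{\mathrm{real}}[\text{success}]\le
\Pr\nolimits_{\mathrm{ideal}}[\text{some episode is bad}]
+\Pr\nolimits_{\mathrm{ideal}}[\text{the returned policy gives $\theta$ mass at least $1/2$}].
\]
In the ideal experiment the transcript is independent of $\theta$. The last term is therefore at most $2\cdot2^{-k}\le1/4$, and $\theta$ is played with probability at most $n2^{-k}\le1/8$. The path has at most $3|E|$ edges and vertices in total, and $2^p\ge4^k|E|$. A repetition therefore has probability at most
\[
3|E|\binom n2 2^{-p}\le\tfrac32\,n^2\,4^{-k}\le\tfrac3{128}.
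\]
The three terms sum to less than $1/2$. \qed

\section{Proof of Theorem~\ref{thm:upper}: The Upper Bound}

Appendix~\ref{app:light} proves Lemma~\ref{lem:light}, Appendix~\ref{app:round} proves Lemma~\ref{lem:round}, and Appendix~\ref{app:upper} analyzes the algorithm. In the first two parts, all expectations over core variables are taken under $\Phat$.

\subsection{Components and Light Edges}\label{app:light}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
The sources of a cell are independent. After centering and scaling to variance one, the nonconstant ones are orthonormal. Bessel's inequality gives $\sum_\sigma\rho_{v,i,\sigma}^2\le1$. Summing over the $p^2$ positions $i$ shows that $|L_v|\le p^2$. By assumption these sets do not satisfy $\Psi$, and (N2) gives the first claim.

Consider two nonconstant binary variables with correlation $\rho$ and standardized versions $\widetilde S,\widetilde B$. The functions $1,\widetilde S,\widetilde B,\widetilde S\widetilde B$ form an orthonormal basis under the product of the marginals. In this basis the density of the joint law is $1+\rho\widetilde S\widetilde B$, so its second moment is $1+\rho^2$. If either variable is constant, the density is $1$ and the same formula holds. Since the cells are independent, the second moment of $\Lambda_e$ for a light edge with label $(v,\sigma)$ is
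\[
\prod_{i\in Q_e}(1+\rho_{v,i,\sigma}^2)\le\exp\Big(\sum_{i}\rho_{v,i,\sigma}^2\Big)\le\exp(1)<3.\qedhere
\]
\end{proof}

\subsection{Rounding a Unit}\label{app:round}

We begin with a covering form of the regularity lemma of \citet{TTV09}, and include its short proof. Let $U$ be a random variable with finite support $\mathbb{U}$, and let $\mathbb{Y}$ be a set with at most four elements. A \emph{test} is a function $\varphi:\mathbb{U}\times\mathbb{Y}\to[0,1]$. The \emph{score} of a function $g:\mathbb{U}\to\mathbb{Y}$ on this test is $\E\,\varphi(U,g(U))$.

\begin{lemma}\label{lem:boost}
Let $\calF$ be a finite family of tests, and let $\zeta>0$. The functions $g:\mathbb{U}\to\mathbb{Y}$ can be partitioned into at most $(2|\calF|+1)^{4/\zeta^2}$ classes so that, within a class, scores on each test in $\calF$ differ by at most $2\zeta$.
\end{lemma}
\begin{proof}
Use the inner product $\langle h,h'\rangle=\E\sum_y h(U,y)h'(U,y)$, and identify $g$ with the function $\mathbf{1}\{g(u)=y\}$. Then $\|g\|^2=1$, $\|\varphi\|^2\le4$, and the score is $\langle g,\varphi\rangle$.

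Start from $h=0$. While some $\psi\in\calF\cup(-\calF)$ satisfies $\langle g-h,\psi\rangle>\zeta$, add $\zeta\psi/4$ to $h$, using the first such $\psi$ in a fixed order. Each step decreases $\|g-h\|^2$ by more than $\zeta^2/2-\zeta^2/4=\zeta^2/4$. The process therefore stops within $4/\zeta^2$ steps, and the final $h$ takes at most $(2|\calF|+1)^{4/\zeta^2}$ values as $g$ varies. At the end, $|\langle g-h,\varphi\rangle|\le\zeta$ for all $\varphi\in\calF$. Group the functions $g$ by their final $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $\zeta=\gamma/4$. Let the unit come from an edge $e$ with label $(v,\sigma)$. Let $X_e$ denote all variables of the cells $(v,i)$ with $i\in Q_e$, and let $X_{-e}$ denote the rest of the core. These two are independent.

\textbf{Step 1: the other edges have short descriptions.} Fix $a$, the seeds, the terminal outputs, the tables of all edges other than $e$, and a value of $X_{-e}$. The reward becomes a function $r(X_e,y,y')\in[0,1]$, where $y$ and $y'$ are the two outputs of $e$.

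By \eqref{eq:design}, a table of another edge reads at most $\log|E|$ bits of $X_e$, at locations fixed by the structure. Once $X_{-e}$ is fixed, that table is described by at most $|E|\le T$ bits. There are at most $T$ such tables, and the other fixed data take at most $T$ bits. Hence $r$ lies in a family $\calR$, determined by the structure and $R$, with
\[
\log|\calR|\le T^2+T.
\]
Now $\Phi_a(\omega)$ is an average, over $X_{-e}$, of expectations over $X_e$ of members of $\calR$. It therefore suffices to preserve each of these expectations up to $\gamma$.

\textbf{Step 2: a heavy edge.} Take $U=(S_e,B_e)$ and $\mathbb{Y}=\bits^2$. The pair of tables is a function from $\mathbb{U}$ to $\mathbb{Y}$. The expectations to be preserved are its scores on the tests
\[
\varphi_r\big(u,(y,y')\big)=\E[r(X_e,y,y')\mid U=u],\qquad r\in\calR.
\]
Let $\calF$ be this family.

\textbf{Step 3: a light edge.} Suppose the unit is the table that reads $S_e$; the other case is symmetric. Take $U=S_e$ and $\mathbb{Y}=\bits$. The expectations to be preserved are the scores on the tests
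\[
\varphi_{r,g'}(u,y)=\E[r(X_e,y,g'(B_e))\mid S_e=u],
\]
where $r\in\calR$ and $g'$ is any table for the other output of $e$. There are too many such tests, so we thin them out. Write
\[
\varphi_{r,g'}(u,y)=\E[r(X_e,y,0)\mid S_e=u]+(K_{r,y}\,g')(u).
\]
Here $K_{r,y}$ is the integral operator from $L^2$ of the law of $B_e$ to $L^2$ of the law of $S_e$ whose kernel is
\[
\Lambda_e(u,u')\;\E[r(X_e,y,1)-r(X_e,y,0)\mid S_e=u,\,B_e=u'],
\]
taken to be zero where $\Lambda_e$ vanishes. This kernel is at most $\Lambda_e$ in absolute value. By Lemma~\ref{lem:light}, the squared singular values of $K_{r,y}$ sum to at most $3$.

Put $\kappa=\zeta/8$. At most $3/\kappa^2$ singular values exceed $\kappa$. The image of the unit ball therefore lies within distance $\kappa$ of a ball of radius $\sqrt3$ in a subspace of dimension at most $3/\kappa^2$. By the usual volume bound, the image is covered by $(1+2\sqrt3/\kappa)^{3/\kappa^2}$ balls of radius $2\kappa$.

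Every table $g'$ lies in the unit ball. For each $r$, group the tables $g'$ according to a pair of covering balls containing $K_{r,0}\,g'$ and $K_{r,1}\,g'$. Keep one test $\varphi_{r,g'}$ from each group, and let $\calF$ be the family of kept tests. Every test $\varphi$ then has a counterpart $\varphi'\in\calF$ with
\[
\sum_{y\in\bits}\|\varphi(\cdot,y)-\varphi'(\cdot,y)\|_{L^2}\le 8\kappa=\zeta.
\]
In particular, the scores of any table on $\varphi$ and on $\varphi'$ differ by at most $\zeta$.

\textbf{Step 4: choosing representatives.} In both cases, since $\zeta\le1/T$,
\[
\log|\calF|=O\big(T^2+\zeta^{-2}\log(1/\zeta)\big)=O\big(\zeta^{-2}\log(1/\zeta)\big).
\]
Lemma~\ref{lem:boost} partitions the values of the unit into $\exp(O(\zeta^{-4}\log(1/\zeta)))$ classes. Choose one value of the unit from each nonempty class, and let $g^\circ$ be the chosen member of the class of $g$. The scores of $g$ and $g^\circ$ differ by at most $2\zeta$ on $\calF$. They therefore differ by at most $4\zeta=\gamma$ on every required test.
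\end{proof}

\subsection{Analysis of the Algorithm}\label{app:upper}

\textbf{Estimating the core.} Let $\mathcal{T}_t$ be the kernel of a core variable, and $\widehat{\mathcal{T}}_t$ its empirical estimate, chosen arbitrarily at unseen parent values. Coupling the variables in time order gives
\begin{equation}\label{eq:tv}
\mathrm{TV}(P,\Phat)\le\sum_t\sum_u P(u)\,\big|\mathcal{T}_t(1\mid u)-\widehat{\mathcal{T}}_t(1\mid u)\big|,
\end{equation}
where $u$ ranges over the at most four values of the parents of $X_t$. Let $P_0$ be the empirical law of the first batch. Then
\begin{equation}\label{eq:freq}
P(u)\,\big|\mathcal{T}_t(1\mid u)-\widehat{\mathcal{T}}_t(1\mid u)\big|
\le\big|P(X_t=1,u)-P_0(X_t=1,u)\big|+\big|P(u)-P_0(u)\big|.
\end{equation}
By Hoeffding's inequality, $n_0=O(T^2\eta^{-2}\log T)$ episodes make all these frequency errors at most $\eta/(8T)$, with probability at least $0.9$. In that event $\mathrm{TV}(P,\Phat)\le\eta$. From now on we condition on such a $\Phat$.

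\textbf{The true law is feasible.} By Lemma~\ref{lem:round}, the number of pairs $(a,\omega_{>j})$ considered in Step 2(b) has logarithm $O(T\gamma^{-4}\log(1/\gamma))$. Take
\[
n_1=\big\lceil C\,\eta^{-2}\,T\,\gamma^{-4}\log(1/\gamma)\big\rceil
\]
for a large absolute constant $C$. Condition on the earlier batches, so that $\nu^a_{<j}$ is fixed for every $a$. In each episode of the new batch, $X\sim P$ and $\omega_j\sim\mu_{j,b}$ are independent. Thus $\widehat\Phi_j(a,\omega_{>j})$ is an average of $n_1$ independent, identically distributed terms in $[0,1]$. Their mean is within $\mathrm{TV}(P,\Phat)\le\eta$ of $\Phi_a(\nu^a_{<j},\mu_{j,b},\omega_{>j})$.

Hoeffding's inequality and a union bound show that, except with probability $1/(20T)$,
\[
\big|\Phi_a(\nu^a_{<j},\mu_{j,b},\omega_{>j})-\widehat\Phi_j(a,\omega_{>j})\big|\le2\eta
\]
for all these pairs. There are at most $2J\le2T$ batches, so this holds for all of them with probability at least $0.9$. In that event $\mu_{j,b}$ is always feasible in Step 2(c). Hence, for all $j$, all $a$, and all simple $\omega_{>j}$,
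\begin{equation}\label{eq:simple}
\big|\Phi_a(\nu^a_{<j},\nu_{j,a[j]},\omega_{>j})-\Phi_a(\nu^a_{<j},\mu_{j,a[j]},\omega_{>j})\big|\le4\eta.
\end{equation}

\textbf{From simple configurations to all configurations.} Take an arbitrary $\omega_{>j}$ and round its units one at a time. The result is simple, and it does not depend on $a$ or on $\omega_1,\dots,\omega_j$. By Lemma~\ref{lem:round}, the rounding changes $\Phi_a$ by at most $T\gamma=\eta$, for all $a$ and all $\omega_1,\dots,\omega_j$. Applying this to both terms shows that \eqref{eq:simple} holds for every $\omega_{>j}$, with $6\eta$ in place of $4\eta$.

\textbf{Replacing the components one at a time.} Fix $a$, and for $0\le j\le J$ let
\[
H_j=\Phi_a(\nu_{1,a[1]},\dots,\nu_{j,a[j]},\mu_{j+1,a[j+1]},\dots,\mu_{J,a[J]}).
\]
Averaging the last bound over the true law of $\omega_{>j}$ gives $|H_j-H_{j-1}|\le6\eta$. By \eqref{eq:value}, $|H_0-V(a)|\le\eta$. Therefore
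\[
|H_J-V(a)|\le(6J+1)\eta\le7T\eta=\varepsilon/2
\]
for all $a$ simultaneously. The algorithm maximizes $H_J$ over $a$, so its output is $\varepsilon$-optimal. The total failure probability is at most $0.2$. The number of episodes is at most
\[
n_0+2Tn_1=O\big(T^{6}\eta^{-6}\log(T/\eta)\big)=O\big(T^{12}\varepsilon^{-6}\log(T/\varepsilon)\big).
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Proofs of Section~\ref{sec:hardness}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose rationals $\beta<\beta_1<\beta_2<1$. Let $\Psi$ be an instance of Fact~\ref{fact:pcp} with exponent $\beta_2$, arity $s$, and size $n$. We may assume that $n$ is large, since instances of bounded size can be solved directly. Put $k=2^{\lceil(\log n)^{\beta_1}\rceil}$, and output $\calI(\Psi,k)$.

The network has $|E|\le kn$ edges. For large $n$, Bertrand's postulate gives $p\le6k$. The construction takes polynomial time and $T\le n^{O(1)}$, so $k\ge2^{(\log T)^\beta}$ for large $n$.

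If $\mathrm{val}(\Psi)=1$, Theorem~\ref{thm:lower} gives the intractable case. Suppose instead that $\mathrm{val}(\Psi)\le2^{-(\log n)^{\beta_2}}$. For large $n$ we have $p^{2s}\le(6k)^{2s}<2^{(\log n)^{\beta_2}}$. By \eqref{eq:list}, $\Psi$ is not $p^2$-list satisfiable, and Theorem~\ref{thm:upper} gives the tractable case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Every intractable instance in Theorem~\ref{thm:main} has $f(\calI)>2^{k-3}$. Suppose that only finitely many tractable instances do. Apart from these exceptions, which can be stored in a table, the condition $f(\calI)\le2^{k-3}$ then holds exactly on the no instances. If $f$ is computable in polynomial time, this gives $\mathsf{P}=\mathsf{NP}$. If $f$ is certifiable, the condition has witnesses that can be checked in polynomial time, which gives $\mathsf{NP}=\mathsf{coNP}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rev}: The Weakly Revealing Setting}\label{app:rev}

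Start from $\calI=\calI(\Psi,k)$, with variables $X_1,\dots,X_T$. Append system variables $X_1^+,\dots,X_T^+$, called \emph{echoes}, where the only parent of $X_t^+$ is $X_t$. Then append $2T$ actions with no parents and no children. These serve only to normalize the singular values. The resulting structure $\calI^+$ has $4T$ variables. We show that Theorems~\ref{thm:lower} and~\ref{thm:upper} carry over to $\calI^+$, with $N_{\mathrm{rev}}$ in the lower bound. The arguments of Appendix~\ref{app:main} then apply unchanged.

\textbf{Lower bound.} Extend the models of Appendix~\ref{app:lower} by setting $X_t^+=X_t$, and keep the same reward. A learner could generate the new variables itself, so the lower bound is unaffected. It remains to check that these models are revealing.

For $h<2T$, the set $\calI_h^\dagger$ consists of the original variables that have occurred by time $h$ and whose echoes have not. Indeed, each such variable is adjacent to a future variable and must be included. Conversely, every edge from the past to the future starts at one of them, so they block every path between the two.

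The future contains a copy of $\calI_h^\dagger$. The columns of $G_h$ therefore have disjoint supports, and the singular values of $G_h$ are the norms of its columns. Each column consists of one probability vector for each sequence of future actions. There are at least $2^{2T}$ such sequences. Each vector has at most $2^{2T}$ entries, and hence squared norm at least $2^{-2T}$. Every column thus has norm at least $1$. For $h\ge2T$ the separator is empty and $G_h$ is a single column of ones. The condition holds with $\alpha=1$.

\textbf{Upper bound.} Now let all kernels be arbitrary, including those of the echoes. Let $\overline P$ be the law of the original variables when a fair coin chooses between the joint actions $(0,\dots,0)$ and $(1,\dots,1)$. The marginal law of each $X_t$ depends on at most one action. Under any joint action, the probability that $X_t=u$ is therefore at most $2\overline P(X_t=u)$.

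Play $O(T^2\varepsilon^{-2}\log T)$ episodes from this mixture, and estimate the echo kernels by empirical frequencies. The calculations \eqref{eq:tv} and \eqref{eq:freq}, with the extra factor $2$, apply to these estimates. With probability at least $0.9$, substituting them for the true echo kernels changes the law of a trajectory by at most $\varepsilon/4$ in total variation, under every joint action.

Average $R$ over the estimated echoes. This gives a known reward, depending only on the original variables and the appended actions, under which each value is within $\varepsilon/4$ of the true one. Run Algorithm~\ref{alg} for this reward with accuracy $\varepsilon/2$, letting $a$ include the appended actions. These actions affect no system variable. In the analysis they add $2T$ to $\log|\calR|$ and to the logarithm of the number of pairs in Step 2(b), which changes only constants. The returned joint action is $\varepsilon$-optimal with probability at least $0.7$. \qed

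\end{document}
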